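# Choosing the Tree When Reducing SAT to Max2XOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gadget of Ansótegui and Levy translates a clause of length $k$ into Max2XOR constraints along any binary tree with $k$ leaves. All trees give the same weights and the same number of fresh variables. We show that each tree can be exponentially better than all the others. For every fixed $k\ge 3$ and every tree $\tau$, we construct unsatisfiable $k$-CNF formulas of size polynomial in $N$, with $N$ distinguished clauses of length $k$. The translation has proofs of polynomial size if these clauses use $\tau$. It requires size $2^{\Omega(D^{1/6})}$ if $D$ of them use any other trees. We prove this for two measures, with one family for each: resolution on the clauses that the gadget leaves, and cost-preserving certificates, without further variables, for the Max2XOR problem itself. In particular, for $k\geq 4$, a parallel translation can beat every sequential one, whatever the order of the literals.

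## 1 Introduction

Consider the three constraints
$$b'\oplus b''=1,\qquad b'\oplus b=0,\qquad b''\oplus b=0,$$
each with weight $1/2$. They cost $1/2$ when $b$ agrees with $b'$ or with $b''$, and $3/2$ otherwise. Ansótegui and Levy [1, 2] translate a clause into Max2XOR by placing one such triangle at every inner node of a binary tree. The leaves carry the literals and the root carries the constant $1$. If the tree adds one literal at a time, the translation is called *sequential*. Their *parallel* translation allows any tree.

Since all trees define a $(k-1,\frac32(k-1))$-gadget, they see no clear theoretical advantage in the extra freedom, and suggest choosing the tree from the community structure of the formula. We ask whether any tree is dispensable. Is there one that can always be replaced by other trees, chosen clause by clause, at a polynomial cost in proof size?

The answer is no, for every fixed $k\ge3$ and for both measures of proof size defined below. For each tree we construct formulas that are easy when that tree is used, and whose hardness is exponential in a power of the number of distinguished clauses that deviate from it. They are also hard before the translation, and after the usual splitting into ternary clauses.

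The reason is already visible in $x_1\vee x_2\vee x_3$. Let $b$ be the fresh variable above $x_1$ and $x_2$. The gadget does not define $b$, which is free under the assignments $101$ and $011$. But if other clauses forbid these two assignments, then $b=x_1\vee x_2$, and a proof may use $b$ as an abbreviation. We show that every cluster of literals in a tree can be turned into an abbreviation in this way, and that a tree lacking the cluster offers no substitute.

The closest result that we know is by Chew, de Colnet, Slivovsky and Szeider [7]. They prove that the order of the variables in the encoding of long parity constraints can change resolution size exponentially. There, the constraints have unbounded length and the gap comes from treewidth. Here, the constraints are clauses of constant length, and one tree is separated from all the others at once. It is also known that explicit definitions of short conjunctions or disjunctions can shorten resolution proofs exponentially [3, 11]. Our lower bounds follow the random restriction method of Alekhnovich and Razborov (see [4], and [9] for subcube sums). The additional work is to control the fresh variables of every possible translation, including those of the clauses that force the definitions.

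Section 3 analyzes a single gadget. Section 4 constructs the formulas, and Section 5 proves the bounds.

## 2 Preliminaries

Throughout, $k\ge3$ is fixed and asymptotic constants may depend on it. We write $[k]=\{1,\dots,k\}$. A *term* $t$ is a partial assignment, and $[t]$ is its indicator function. For a CNF $K$, the function $V_K$ counts the clauses falsified by an assignment.

A *tree* is a rooted binary tree with leaves labelled $1,\dots,k$. We identify each node with the set of leaves below it. The inner nodes other than the root are the *clusters*, and we write $A\in\tau$ when $A$ is a cluster of $\tau$. Every tree has $k-2$ clusters, and they determine it. Hence, of two distinct trees, each has a cluster that the other lacks. A tree is sequential when its clusters form a chain.

Given a clause $\ell_1\vee\dots\vee\ell_k$ and a tree, take a fresh variable $b_B$ for every cluster $B$, and let $b_{\{i\}}=\ell_i$ and $b_{[k]}=1$. The gadget has one triangle for every inner node $B$ with children $B',B''$. Its cost is $1/2$ plus the number of falsified clauses among
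$$\neg b_B\vee b_{B'}\vee b_{B''},\qquad b_B\vee\neg b_{B'}\vee\neg b_{B''}.$$
We call these the *residual clauses*. They are what remains when the Max2XOR resolution rules of [1] extract the empty clause from the triangle. Clauses of other lengths are treated in the same way, and unit clauses are kept.

Let $\sigma$ choose a tree for each clause of a CNF $F$. Write $T_\sigma(F)$ for the Max2XOR problem, $R_\sigma(F)$ for its residual clauses, and $\Delta=\sum_{C\in F}(|C|-1)/2$. The weight falsified by an assignment $I$ is
$$\overline I(T_\sigma(F))=\Delta+V_{R_\sigma(F)}(I).\tag{1}$$
Thus $F$ is unsatisfiable if and only if $R_\sigma(F)$ is, and if and only if the cost of $T_\sigma(F)$ exceeds $\Delta$.

We measure the difficulty of proving this in two ways.

**Definition 1.** For an unsatisfiable CNF $K$, let $\mathrm{Res}(K)$ be the least size of a resolution refutation. A *certificate* for $K$ is an identity
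$$V_K=\varepsilon+\sum_{t\in Q}w_t\,[t]$$
with positive rationals $\varepsilon$ and $w_t$. Let $\mathrm{Cert}(K)$ be the least $|Q|$ in a certificate.

Certificates are the weighted version of the subcube sums of [9]. By (1), a certificate for $R_\sigma(F)$ rewrites $T_\sigma(F)$ as an empty clause of weight $\Delta+\varepsilon$ plus weighted clauses, preserving the cost of every assignment. So lower bounds on $\mathrm{Cert}$ apply to derivations that start from $T_\sigma(F)$ and exceed $\Delta$ using cost-preserving rules on clauses and 2XOR constraints, without new variables. This includes MaxSAT resolution [6] and the first proof system of [1].

We describe resolution proofs as strategies of a Prover [10]. A *strategy* is a finite acyclic graph whose nodes are labelled by terms. At a node $t$, the Prover either forgets, moving to a subterm of $t$, or queries a variable $z$, moving to $t\cup\{z=0\}$ or $t\cup\{z=1\}$. Every sink falsifies a clause. The strategy *refutes* the term at its source, and its *memory* is the size of its largest term. Up to a constant factor in size, strategies refuting the empty term are resolution refutations.

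**Lemma 2.** *Let $K$ have $v$ variables. If a strategy with $L$ nodes refutes $t$, then, for some $\kappa>0$, the function $\kappa V_K-[t]$ is a non-negative combination of $O(Lv+|K|)$ terms.*

*Proof.* If $t'\subseteq t$, then $[t']-[t]$ is a sum of at most $v$ terms, one for each choice of the first literal of $t\setminus t'$ that fails. This handles the forgetting nodes. It also shows that, at a sink $t$, the function $V_K-[t]$ is a sum of at most $v$ terms and of negated clauses of $K$. At a query node, $[t]=[t\cup\{z=0\}]+[t\cup\{z=1\}]$. Now add these identities from the sinks to the source. Reusing a node increases the coefficients, but not the set of terms. ∎

## 3 Some Properties of the Fresh Variables

Fix a tree for $x_1\vee\dots\vee x_k$. A *state* is an assignment to the $x_i$ and $b_B$ satisfying the residual clauses. Its *support* is $S=\{i: x_i=1\}$. The support is non-empty, and every non-empty $S$ is the support of a state, obtained by setting $b_B=\bigvee_{i\in B}x_i$.

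**Lemma 3.** *Let $S\neq\emptyset$ and let $B$ be a cluster.*

1. *Some state with support $S$ has $b_B=1$ if and only if $S\cap B\ne\emptyset$.*
2. *Some state with support $S$ has $b_B=0$ if and only if $B\not\subseteq S$ and $S\not\subseteq B$.*

*Proof.* The residual clauses say that every inner node has the value of one of its children. Hence, from every node, a path of constant value descends to a leaf.

If $b_B=1$, this gives $S\cap B\neq\emptyset$. The state defined above proves the converse.

If $b_B=0$, the path from $B$ gives $B\not\subseteq S$. The path of ones from the root avoids $B$, so $S\not\subseteq B$. Conversely, take $u\in B\setminus S$ and $v\in S\setminus B$. Give value $0$ to the path from $B$ to $u$, and value $1$ to the path from the root to $v$. These paths are disjoint. Working upwards, let every other inner node copy one of its children. ∎

Let $A\subseteq[k]$ with $2\le|A|\le k-1$. An assignment *respects* $A$ if its support is disjoint from $A$, is contained in $A$, or contains $A$. It is *open* if $x_i=0$ for all $i\in A$, and *closed* otherwise.

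**Lemma 4.**

1. *If $A$ is a cluster, then $b_A=\bigvee_{i\in A}x_i$ in every state that respects $A$.*
2. *If $A$ is not a cluster, then every variable of the gadget takes both values among the closed states that respect $A$.*

*Proof.* The first statement follows from Lemma 3.

For the second, the state with support $[k]$ gives value $1$ to every variable. For $a\in A$, the state with support $\{a\}$ gives value $0$ to every $x_i$ with $i\neq a$, and to every $b_B$ with $a\notin B$. Since $|A|\ge2$, this covers all the $x_i$ and all clusters that do not contain $A$.

If $B\supsetneq A$ is a cluster, choose $c\notin B$ and let $S=A\cup\{c\}$. This support is closed and respects $A$, and neither of $S$ and $B$ contains the other. By Lemma 3, it admits $b_B=0$. ∎

So, when $A$ is a cluster, the single literal $b_A$ records that the clause is closed. When it is not, every non-empty term on the gadget misses some closed state that respects $A$.

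## 4 From Trees to Formulas

For CNFs $K_1,\dots,K_r$, take fresh variables $s_0,\dots,s_r$ and define the *ladder*
$$\bigvee(K_1,\dots,K_r)=\{s_0,\ \neg s_r\}\cup\{\neg s_{i-1}\vee s_i\vee E\ :\ 1\le i\le r,\ E\in K_i\}.$$
To *select* $i$ is to set $s_0,\dots,s_{i-1}$ to $1$ and the other $s$-variables to $0$. This satisfies all the clauses except those coming from $K_i$. Conversely, with $O(r)$ nodes, the Prover either falsifies a unit clause or finds a *descent* $s_{i-1}=1$, $s_i=0$.

### 4.1 Two Base Families

We start from two standard families, for $n\geq3$.

The *ordering formula* has variables $y_{uv}$ for $u,v\in[n]$. Its clauses are $\neg y_{vv}$, the clauses $\neg y_{uv}\vee\neg y_{vw}\vee y_{uw}$ for $u\ne v\ne w$, and a ladder $\bigvee(\{y_{1v}\},\dots,\{y_{nv}\})$ for every $v$.

The *pigeonhole formula* has variables $y_{uv}$ for $u\in[n+1]$ and $v\in[n]$. It has a ladder $\bigvee(\{y_{u1}\},\dots,\{y_{un}\})$ for every pigeon $u$, and the clauses $\neg y_{uv}\vee\neg y_{u'v}$ for $u<u'$.

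In both, we give every occurrence of a variable its own copy, and join the copies by a cycle of implications. The first copy keeps the original name. Call the result $G_n$. It is a 3-CNF with $m_n$ variables, where $n\le m_n=O(n^3)$, and every variable occurs in at most three clauses. Strategies for the original formula carry over with polynomial overhead, because a Prover who sees two copies disagree can follow the cycle to a false implication.

The next two lemmas are known in substance [12, 5, 8]. We include proofs for these encodings.

**Lemma 5.** *The ordering formula $G_n$ is refuted by a strategy with $n^{O(1)}$ nodes. Every strategy refuting it has memory $\Omega(n)$.*

*Proof.* At stage $i$, the Prover holds some $v\le i$ with $y_{uv}=0$ for all $u\le i$. The first stage follows from $\neg y_{11}$. For $w=i+1$, he queries $y_{wv}$. If the answer is $0$, he keeps $v$. Otherwise he queries $y_{uw}$ for all $u\le w$. Any answer $1$ falsifies a clause, so he can replace $v$ by $w$. After stage $n$, the ladder of $v$ gives a false clause.

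For the lower bound, say that $y_{uv}$ mentions $u$ and $v$, and that the ladder variables of $v$ mention $v$. An adversary keeps a linear order on a set $U$. This set consists of the elements mentioned in memory and of a chosen smaller element $\pi(v)$ for each mentioned $v$. When $v$ becomes mentioned, she inserts it if necessary, and places an element from outside $U$ at the bottom as $\pi(v)$. This is possible as long as the memory is at most $n/4$. She answers $y_{uv}$ according to the order, selects $\pi(v)$ in the ladder of $v$, and treats all copies alike. No clause is ever falsified. ∎

**Lemma 6.** *Let $G_n$ be the pigeonhole formula.*

1. *The terms $\{y_{u1}=\dots=y_{un}=0\}$ and $\{y_{uv}=y_{u'v}=1\}$, for $u\neq u'$, are refuted with $n^{O(1)}$ nodes.*
2. *There is a linear functional $\tilde E$, on the span of the functions depending on at most $n$ variables, with $\tilde E[1]=1$. It is non-negative on every non-negative function of at most $n$ variables. It is zero on every function of the variables of a clause that vanishes when the clause is true.*

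*Proof.* The first statement is immediate. For the second, note that every variable belongs to one pigeon. For a set of at most $n$ pigeons, a uniformly random injection into the holes defines a distribution on their variables, where each ladder selects the hole of its pigeon. These distributions satisfy the clauses on their variables and agree on common subsets. Define $\tilde E$ on multilinear monomials as their expectation. By consistency, on any function of at most $n$ variables, $\tilde E$ is the expectation under the corresponding distribution. ∎

### 4.2 The Construction

Fix one of the two base families, a tree $\tau$ and a prime $N$. The distinguished clauses, called *cells*, are
$$x_{j,1}\vee\dots\vee x_{j,k},\qquad j\in\mathbb Z_N.$$

A *mode* is a tuple $\mu=(A,n,a,c)$, where $A\subseteq[k]$, $2\le|A|\le k-1$, $M=4m_n\le N$, $a,c\in\mathbb Z_N$, and the map
$$h(j)=((aj+c)\bmod N)\bmod M$$
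is onto. The fibres of $h$ are called *buckets*. We give two buckets to each of the $2m_n$ literals of $G_n$, and say that the literal *owns* their cells. The intended meaning is that an open cell asserts its owner.

Take a variable $z_A$ for each possible $A$. The formula $H_\mu$ has four parts, where "open" refers to the set $A$ of the mode.

- **(H0)** The unit clause $z_A$.
- **(H1)** Every cell respects $A$.
- **(H2)** Two cells owned by opposite literals are not both open.
- **(H3)** For every clause $C$ of $G_n$, a ladder with one entry for each tuple that contains one cell from each of the $2|C|$ buckets of the literals of $C$. The entry says that some cell of the tuple is open.

Each constraint in (H1) and (H2), and each entry in (H3), involves at most $6k$ variables. We write it with one clause for each falsifying assignment. Let $H=\bigvee_\mu H_\mu$ be the ladder over all modes. It has $N^{O(1)}$ clauses, each of length at most $6k+4$.

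The clauses of $H$ will be translated too, and we must prevent their fresh variables from being useful. The *shield* of a clause $E=\ell_1\vee\dots\vee\ell_r$ is the 3-CNF
$$\{\neg p_i\vee\ell_i:1\le i\le r\}\ \cup\ \bigvee(\{p_1\},\dots,\{p_r\}),$$
where the $p_i$ are fresh. Its *private variables* are the $p_i$, the variables of its ladder and, after translation, the fresh variables of its gadgets. For any choice of trees, the residual clauses of the shield have two properties:

- They imply $E$.
- For every $i$, there is an assignment $\eta_{E,i}$ to the private variables that satisfies all of them except possibly $\neg p_i\vee\ell_i$. To obtain it, make only $p_i$ true, select $i$, and extend to the gadgets.

**Definition 7.** The formula $F_{\tau,N}$ consists of the cells, the shields of all the clauses of $H$, the unit clauses $z_A$ for $A\in\tau$, and the unit clauses $\neg z_A$ for $A\notin\tau$.

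Its size is $N^{O(1)}$, and all its clauses other than the cells have length at most three. The tree $\tau$ affects only the signs of the last unit clauses.

## 5 On the Size of Proofs

Let $\sigma$ be any choice of trees for the clauses of $F_{\tau,N}$, and let $R=R_\sigma(F_{\tau,N})$. A cell is *wrong* if its tree is not $\tau$. Let $D$ be the number of wrong cells.

### 5.1 Short Proofs with the Right Tree

The Prover first queries the $kD$ variables $x_{j,i}$ of the wrong cells. He then reads the ladder of modes from the left, until its first zero or its end. We call the resulting terms *contexts*. There are $2^{kD}N^{O(1)}$ of them, and their indicators sum to $1$. He keeps the context in memory from then on.

Whenever he falsifies a clause of $H$, he wins with $O(1)$ further nodes by querying the private variables of its shield. This disposes of the contexts that falsify a unit clause of the ladder. Every other context has a descent at some mode $(A,n,a,c)$. If $A\notin\tau$, he wins by querying $z_A$.

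Fix a context $g$ with $A\in\tau$. The *signal* of a cell that is not wrong is its variable $b_A$. The signal of a wrong cell $j$ is the constant $\bigvee_{i\in A}x_{j,i}$ determined by $g$. For a literal $\lambda$ of $G_n$, let $Z_\lambda$ be the term saying that all the cells owned by $\lambda$ have signal $1$. For a term $t$ of $G_n$, let $t^*$ be the union of $g$ and of all $Z_\lambda$ such that $t$ falsifies $\lambda$. Terms that contradict a constant signal are never reached and have indicator zero.

**Lemma 8.**

1. *From signal $0$ in a cell owned by $\lambda$, the Prover can win or obtain $Z_{\neg\lambda}$, using $O(N)$ nodes.*
2. *If $t$ is refuted in $G_n$ with $L$ nodes, then $t^*$ is refuted in $R$ with $L\cdot N^{O(1)}$ nodes.*

*Proof.* Suppose that the signals in memory, with $0$ read as open, contradict a constraint of (H2), or an entry of (H3) at which the Prover holds a descent. He queries the $O(1)$ variables of the cells involved. Either a residual clause of a cell is false, or a clause from (H1) is false, or the signals are correct by Lemma 4(1). In the last case, a clause from (H2) or (H3) is false. So he wins with $O(1)$ nodes.

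For the first statement, he reads the signals of the cells owned by $\neg\lambda$. Any $0$ contradicts (H2).

For the second, he follows the given strategy, holding $t^*$ in place of $t$. To query $y$, he reads the signals of the cells owned by $y$. If all are $1$, he holds $Z_y$ and takes the answer $y=0$. If one is $0$, he obtains $Z_{\neg y}$ by the first statement, forgets the signals of $y$, and takes the answer $y=1$. This uses $O(N^2)$ nodes. At a sink falsifying $C$, all the cells owned by literals of $C$ have signal $1$. He scans the ladder of $C$ in (H3), and finds a false unit clause or a descent whose entry contradicts these signals. ∎

**Lemma 9.** *For the ordering family, $\mathrm{Res}(R)\le2^{kD}N^{O(1)}$. For the pigeonhole family, $\mathrm{Cert}(R)\le 2^{kD}N^{O(1)}$.*

*Proof.* The first bound follows from Lemmas 5 and 8, applied in every context.

For the second, fix a context $g$. Write $f\preceq f'$ if, for some $\kappa\ge0$, the function $\kappa V_R+[g](f'-f)$ is a non-negative combination of $N^{O(1)}$ terms. It suffices to prove $1\preceq0$. Indeed, adding over all contexts then expresses $\kappa' V_R-1$ as a non-negative combination of terms, and division by $\kappa'$ gives a certificate.

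For the contexts dismissed above, $1\preceq0$ follows from Lemma 2. In the others, let $Z_{uv}=[Z_{y_{uv}}]$ and $O_{uv}=1-Z_{uv}$. Splitting on the first zero signal writes $O_{uv}$ as a sum of at most $N$ terms. Each of them has signal $0$ in a cell owned by $y_{uv}$.

For a pigeon $u$, we have
$$1=\prod_v Z_{uv}+\sum_v O_{uv}\prod_{v'<v}Z_{uv'}.$$
The first product is $\preceq0$ by Lemmas 6(1), 8 and 2. Also, $O_{uv}(1-\prod_{v'<v}Z_{uv'})$ is a sum of polynomially many terms. Therefore $1\preceq\sum_vO_{uv}$.

For a hole $v$, we have
$$\sum_uO_{uv}=1-\prod_uZ_{uv}+\sum_{u<u'}O_{uv}O_{u'v}\prod_{u''<u}Z_{u''v}.$$
The last sum expands into polynomially many terms, each with a zero signal for $y_{uv}$ and another for $y_{u'v}$. From such a term, Lemma 8(1) leads to $\{y_{uv}=y_{u'v}=1\}^*$, which is refuted by Lemmas 6(1) and 8(2). By Lemma 2, $\sum_uO_{uv}\preceq1$.

Adding over all pigeons and holes gives $n+1\preceq n$, that is, $1\preceq0$. ∎

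In particular, $F_{\tau,N}$ is unsatisfiable for both families.

### 5.2 Long Proofs with Other Trees

A *substitution* $\theta$ replaces every variable of $R$ by a Boolean function of at most three variables of $G_n$, called its *scope*. The scope of a term is the union of the scopes of its variables. A term is *killed* if $\theta$ makes one of its literals identically false.

**Lemma 10.** *If $D$ exceeds a suitable constant, there is $n=\Omega(D^{1/6})$ with the following property. For any set of at most $L$ terms over the variables of $R$, where $L\geq2$, there is a substitution such that:*

1. *Every clause of $R$ becomes identically true, or becomes a function of the variables of a clause $C$ of $G_n$ that is true whenever $C$ is.*
2. *Every term of the set is killed or has a scope of size $O(\log L)$.*

*Proof.* **Choice of the mode.** Every wrong cell lacks a cluster of $\tau$. Hence some $A\in\tau$ is missing from the trees of a set $W$ of at least $D/(k-2)$ cells. Take the largest $n$ such that $M=4m_n$ satisfies $2M^2<|W|$. Then $n=\Omega(D^{1/6})$ and $M\le N$.

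For uniform $a,c\in\mathbb Z_N$, the values $aj+c$ are uniform and pairwise independent. A cell falls in a given bucket with probability at least $\lfloor N/M\rfloor/N\ge1/(2M)$. By Chebyshev's inequality, this bucket misses $W$ with probability at most $2M/|W|<1/M$. So there is a mode $\mu=(A,n,a,c)$ all of whose buckets meet $W$. Choose one cell of $W$ in each bucket and call it *live*. Every literal of $G_n$ owns two live cells.

**Fixed values.** Set the $z$-variables as their unit clauses require, and select $\mu$. In each ladder (H3) of $\mu$, select the tuple of live cells. Fix the ladders of the other modes arbitrarily. Put every cell that is not live in the state with support $[k]$, which is closed and respects $A$.

Now every clause $E$ of $H$ has a true literal, except for the clauses from (H1), from (H2) and from the selected entries of (H3), in mode $\mu$, that mention only live cells. Call these clauses *live*. In a live clause, the ladder literals are false, and the others are literals of live cells.

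For every clause $E$ that is not live, fix its private variables to $\eta_{E,i}$, where $\ell_i$ is true. Notice that each live cell occurs in $O(1)$ live clauses, since each variable of $G_n$ occurs in at most three clauses.

**Random values.** Make the following choices independently.

For every literal $\lambda$ of $G_n$, draw for each of its two live cells $j$ a uniform state $\omega_j$ among the closed states that respect $A$. Choose one of the two cells uniformly to be *frozen* in its state $\omega_j$. The other cell takes its state $\omega_j$ when $\lambda$ is false. When $\lambda$ is true, it takes a fixed open state, with support $\{i\}$ for some $i\notin A$.

For every live clause $E$, choose a uniform *favourite* among its literals on cell variables. The *witness* of $E$ is the favourite if the favourite is true or if $E$ is false. Otherwise, it is the first true literal of $E$. The private variables take the values $\eta_{E,i}$, where $\ell_i$ is the witness.

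This defines $\theta$. The scope of a variable of a live cell is the variable of its owner. The scope of a private variable of a live clause is a single variable for (H1) and (H2), and the variables of $C$ for the entry of a clause $C$ in (H3). Variables whose value is the same for all random choices and all assignments to $G_n$ get the empty scope instead. We call the remaining variables *active*.

**First statement.** Under any assignment to the variables of $G_n$, every cell is in a state that respects $A$. A literal owns an open cell exactly when it is true. Hence (H1) and (H2) hold, and the selected entry for $C$ holds when $C$ does. The only clauses of $R$ that can fail are of the form $\neg p_i\vee\ell_i$, in the shield of a clause of such an entry. They depend only on the variables of $C$, and they fail only when $C$ is false.

**Second statement.** To each literal $\ell$ on an active variable we attach an event that makes $\ell$ identically false.

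- Suppose that $\ell$ belongs to a live cell $j$. The event is that $j$ is frozen and $\omega_j$ falsifies $\ell$. Such a state exists by Lemma 4(2).
- Suppose that $\ell$ is private to a live clause $E$. Since its variable is active, some literal $\ell_i$ of $E$, belonging to a live cell $j$, is such that $\eta_{E,i}$ falsifies $\ell$. The event is that $\ell_i$ is the favourite, $j$ is frozen, and $\omega_j$ satisfies $\ell_i$. Again, such a state exists by Lemma 4(2).

A cell has at most $2^{2k-2}$ states and a clause of $H$ has bounded length. So all these events have probability at least a positive constant.

Each event depends on the choices for one literal of $G_n$ and for at most one live clause. Each of these choices affects $O(1)$ events. Therefore, from a term with $d$ active variables, we can greedily pick $\Omega(d)$ events that depend on disjoint choices. The term escapes being killed with probability at most $2^{-\gamma d}$, for a constant $\gamma>0$.

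By the union bound, some outcome kills every given term with $d\ge\gamma^{-1}\log_2(2L)$. The other terms have scopes of size at most $3\gamma^{-1}\log_2(2L)$. ∎

**Lemma 11.** *Let $D$ exceed a suitable constant. For the ordering family, $\mathrm{Res}(R)\ge2^{\Omega(D^{1/6})}$. For the pigeonhole family, $\mathrm{Cert}(R)\ge2^{\Omega(D^{1/6})}$.*

*Proof.* Take a strategy for $R$ with $L$ nodes, and apply Lemma 10 to its terms. A Prover for $G_n$ can follow this strategy. At a node $t$, he holds an assignment to the scope of $t$ under which $\theta$ makes every literal of $t$ true. Thus $t$ is not killed, and he holds $O(\log L)$ values.

To answer a query, he queries its scope and evaluates $\theta$. To forget, he drops the variables outside the new scope. At a sink, a clause of $R$ is false under every extension of his assignment. By Lemma 10(1), he falsifies a clause of $G_n$ with at most three more queries. Lemma 5 now gives $\log L=\Omega(n)$.

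Next, take a certificate with at most $L$ terms, and apply Lemma 10 to them. Substitution gives the identity
$$V_R\circ\theta=\varepsilon+\sum_t w_t\,([t]\circ\theta).$$
Suppose that all the terms that are not killed have scopes of size at most $n$, and apply the functional of Lemma 6. The left side gives $0$, by Lemma 10(1), while the right side gives at least $\varepsilon$. This is a contradiction, so again $\log L=\Omega(n)$. ∎

### 5.3 Comparing the Translations

**Theorem 12.** *Fix $k\ge3$, and let $\mathcal S$ be $\mathrm{Res}$ or $\mathrm{Cert}$. For every tree $\tau$ with $k$ leaves and every prime $N$, there is an unsatisfiable CNF $F_{\tau,N}$ of size $N^{O(1)}$, formed by $N$ cells of length $k$ and other clauses of length at most three, with the following property. If a choice of trees $\sigma$ differs from $\tau$ on exactly $D$ cells, then*
$$\mathcal S(R_\sigma(F_{\tau,N}))\le 2^{kD}N^{O(1)}$$
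*and, when $D$ exceeds a constant depending only on $k$,*
$$\mathcal S(R_\sigma(F_{\tau,N}))\ge 2^{\Omega(D^{1/6})}.$$

*Proof.* Use the ordering family for $\mathrm{Res}$ and the pigeonhole family for $\mathrm{Cert}$, and apply Lemmas 9 and 11. ∎

For $k\ge4$, take a tree $\tau$ that is not sequential. Then $\tau$ gives polynomial proofs, whereas every sequential translation has $D=N$, however the literals of each clause are ordered. Conversely, a sequential $\tau$ beats every translation that gives non-sequential trees to the cells. For $k=3$, the choice of which two literals to join first already makes an exponential difference.

The same formulas separate the gadget from the usual treatment of long clauses.

**Corollary 13.** *For large $N$, the formula $F_{\tau,N}$ itself has measure $\mathcal S$ at least $2^{\Omega(N^{1/6})}$. For $k\geq4$, the same holds after replacing each cell, with its literals in any order, by*
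$$x_1\vee x_2\vee e_1,\quad \neg e_1\vee x_3\vee e_2,\quad\dots,\quad\neg e_{k-3}\vee x_{k-1}\vee x_k .$$

*Proof.* Call *states* the models of the clauses representing a cell. The proofs of Lemmas 10 and 11 use only three facts about them: there are boundedly many variables, every non-empty support extends to a state, and the cells of $W$ satisfy the conclusion of Lemma 4(2).

Here these facts hold for every cell and any $A\in\tau$. The supports $[k]$ and $\{a\}$, for $a\in A$, give both values to every $x_i$. With support $[k]$, the $e_i$ are unconstrained. So we can take $W=\mathbb Z_N$. ∎

Finally, the right tree cannot always be read from the graph of the formula.

**Corollary 14.** *Consider a deterministic rule that chooses trees using only the sets of variables of the clauses, ignoring signs. For large $N$, and for all trees $\tau$ but at most one, its translation of $F_{\tau,N}$ has measure $\mathcal S$ at least $2^{\Omega(N^{1/6})}$.*

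*Proof.* The formulas $F_{\tau,N}$ differ only in signs, so the rule makes the same choice $\sigma$ for all of them. At most one tree is used by $\sigma$ on more than half of the cells. For every other $\tau$, we have $D\ge N/2$. ∎

## 6 Conclusions

The trees of the SAT to Max2XOR gadget have identical parameters, but for every fixed $k\geq3$ none of them is dispensable, either for resolution on the residual clauses or for cost-preserving certificates. For resolution, the gap is always a gain over the original formula, because a clause of length $k$ follows from its residual clauses in $k-2$ steps.

Our formulas are designed for the separation, so Corollary 14 does not say that community structure is a poor guide on industrial instances. Lemma 4 does suggest a second criterion to try there: group a set of literals when the rest of the formula forces the clause to respect it. We have not optimized the exponent $1/6$, and our lower bounds do not cover proof systems that introduce further variables during the derivation.
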